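# Matching every SDP level for the floor layout problem: Small subproblems suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huchette, Dey and Vielma bound the floor layout problem from below by solving all subproblems on at most $k$ components and combining their values in a linear program. They proved that, in one dimension, $k=2$ matches the first level of the linear and semidefinite programming (SDP) hierarchies. We extend this comparison to every level. For each $t$ and $\varepsilon>0$, their bound matches level $t$ of the mixed-integer Lasserre hierarchy within a factor $1+\varepsilon$, with $k$ depending only on $t$, $\varepsilon$ and the ratio of the component widths. The same holds in two dimensions if the subproblems may be reweighted. For arbitrary widths in one dimension, the worst-case ratio between level $t$ and the combinatorial bound is $\Theta(t^2)$ for every fixed $k\ge2$. Examples show that the loss $\varepsilon$, the dependence on the widths and the reweighting cannot be dropped.

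## 1. Introduction

A dual bound for a mixed-integer program can be strengthened by lifting its relaxation to a larger space, or by solving small pieces of the problem exactly. Both routes lead to hierarchies that end at the optimal value. To choose between them, one would like to know how far one hierarchy must be climbed to match a given level of the other.

Huchette, Dey and Vielma [9] studied this question for the floor layout problem (FLP) and its one-dimensional version (1D-FLP). Their bound $\omega_k$ retains one number from each subproblem on at most $k$ components. They proved that $\omega_2$ equals the value of first-level lifts of the 1D-FLP, built in the manner of Sherali–Adams [15] and Lasserre [11]. They also compared $\omega_2$ with a special SDP for the FLP. Related work examines the strength of the formulations on a pair of components [7, 10]. We know of no comparison beyond the first level, and the second level was already too large to solve in the experiments of [9].

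In this work we compare the combinatorial bound with all levels at once. We use a relaxation $\lambda_t$ in which the constraints are multiplied by *every* nonnegative polynomial of degree at most $t$ in the binary variables. Thus $\lambda_{2t}$ is at least the level-$t$ Lasserre bound. Our main result, Theorem 3.2, is that for the 1D-FLP
$$\lambda_t\le(1+\varepsilon)\,\omega_k ,$$
where $k$ depends on $t$, $\varepsilon$ and the width ratio, but not on the number of components or on the objective. Theorem 3.5 treats the FLP with reweighted subproblems. Theorem 3.7 gives $\lambda_t\le 66(t+1)^2\omega_2$ for all instances of the 1D-FLP. Section 4 shows that the qualifications in these statements are necessary. In particular, the exact comparison of [9] fails at level two.

The values of $k$ given by our proofs are far too large for computation. As in [9], the multipliers involve only the binary variables, and we do not address formulations special to one dimension, such as those of [1, 3].

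## 2. Floor layout problem

Let $V=\{1,\dots,N\}$ be the components, let $P(C)$ be the set of unordered pairs in $C\subseteq V$, and let $p_{ij}\ge0$ be the weight of the pair $ij$. We use the formulations of [9], including the inequalities added there to bound $d$ from below.

### 2.1 Formulations

In the 1D-FLP, component $i$ has half-width $\ell_i>0$ and center $c_i$. The problem is to minimize $\sum_{ij\in P(V)}p_{ij}d_{ij}$ over binary $z$, subject to the following constraints for all $i\neq j$:
$$d_{ij}\ge c_i-c_j,\qquad d_{ij}\ge c_j-c_i,\qquad d_{ij}\ge\ell_i+\ell_j, \tag{1a}$$
$$c_i+\ell_i\le c_j-\ell_j+L(1-z_{ij}), \tag{1b}$$
$$0\le c_i\le L,\qquad 0\le z_{ij}\le1,\qquad z_{ij}+z_{ji}=1. \tag{1c}$$

The FLP has variables $c^s,d^s,\ell^s,z^s$ for each direction $s\in\{x,y\}$. In each direction it imposes (1b), $d^s_{ij}\ge\pm(c^s_i-c^s_j)$, $\ell_i^s\le c_i^s\le L^s-\ell_i^s$, $0\le z^s_{ij}\le 1$ and $lb_i^s\le\ell_i^s\le ub_i^s$, where $lb_i^s>0$. The directions are linked by
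$$4\ell_i^x\ell_i^y\ge\alpha_i,\qquad z^x_{ij}+z^x_{ji}+z^y_{ij}+z^y_{ji}=1,\qquad d_{ij}:=d_{ij}^x+d_{ij}^y\ge\min_s\,(lb_i^s+lb_j^s).$$
The objective is the same. We represent the convex area constraint by all of its supporting linear inequalities.

As in [9], instances are feasible and the floor has room for all components side by side: $L\ge2\sum_i\ell_i$, respectively $L^s\ge2\sum_i ub_i^s$. A *layout* is a choice of admissible shapes and of centers with no overlap. Closing empty strips moves any layout onto the floor without increasing a distance. The *width ratio* is $\max\ell_i/\min\ell_i$ for the 1D-FLP and $\max ub_i^s/\min lb_i^s$ for the FLP. An instance is *normalized* if the smallest of the numbers $2\ell_i$, respectively $2lb_i^s$, is $1$. This can always be arranged by scaling.

### 2.2 Combinatorial bounding scheme

Let $\gamma(C,q)$ be the optimal value for the components $C$ with weights $q$, and let $\gamma^*=\gamma(V,p)$. For $k\ge2$, the bound of [9] is
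$$\omega_k=\min\Big\{p\cdot d\;:\;d\ge0,\ \ \sum_{e\in P(C)}p_ed_e\ge\gamma(C,p)\ \text{ whenever }|C|\le k\Big\}.$$
For the 1D-FLP, $\omega_2=\sum p_{ij}(\ell_i+\ell_j)$. We also use the *reweighted* bound
$$\bar\omega_k=\inf\Big\{p\cdot d\;:\;d\ge0,\ \ \sum_{e\in P(C)}q_ed_e\ge\gamma(C,q)\ \text{ whenever }|C|\le k,\ q\ge0\Big\}.$$
It is a local version of the polyhedral approach in distance variables [2]. Clearly $\omega_k\le\bar\omega_k\le\gamma^*$, with equality when $k\ge N$.

A *$k$-partition* is a partition of $V$ into parts of size at most $k$. Its *cut weight* is the sum of $p_{ij}$ over the pairs that it separates.

## 3. Comparison to lifted relaxations

### 3.1 Relaxations of arbitrary level

Identify two polynomials if they agree whenever $z$ is binary and satisfies the equations of the formulation. A family of polynomials $f(z)$, called multipliers, defines the following relaxation. Minimize $\mathcal E[p\cdot d]$ over linear functionals $\mathcal E$ such that $\mathcal E[1]=1$ and
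$$\mathcal E[fg]\ge0\quad\text{for every multiplier $f$ and every constraint }g\ge0,\text{ including }g=1.$$
We consider three families.

- $\mathrm{SA}_t$ is the value for products of at most $t$ literals, a literal being a binary variable or its complement.
- $\mathrm{Las}_t$ is the value for squares of polynomials of degree at most $t$.
- $\lambda_t$ is the value for all polynomials of degree at most $t$ that are nonnegative on the binary solutions of the equations.

Then $\mathrm{SA}_t\le\mathrm{Las}_t\le\lambda_{2t}\le\gamma^*$. The lifted LP and SDP representations of [9] have value at most $\mathrm{Las}_1$.

Our upper bounds on $\lambda_t$ come from probability distributions. A *placement* is a point with binary $z$ that has every component on the floor and satisfies all constraints except possibly (1b). It still satisfies (1b) when $z_{ij}=0$. Hence a random placement proves $\lambda_t\le\mathbb E[p\cdot d]$ provided that
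$$\mathbb E\big[f(z)\,z_{ij}\,(c_j-c_i-\ell_i-\ell_j)\big]\ge0 \tag{2}$$
for every multiplier $f$, all $i\ne j$, and each direction.

Call a function of a linear order *$r$-local* if it is a sum of functions that each depend only on the relative order of at most $r$ components. If $z$ encodes an order, a polynomial of degree $t$ in $z$ is $2t$-local. The next lemma uses a uniformly random order and a reduction to a univariate polynomial, as Potechin [14] does for the ordering principle.

**Lemma 3.1.** *Order a set of components by independent uniform variables $U_u\in[0,1]$. If $f\ge0$ is $r$-local and $M=2(r+2)^2$, then for all $i\ne j$,*
$$\mathbb E\big[f\cdot\mathbf 1\{U_i<U_j\}\,\big(M(U_j-U_i)-1\big)\big]\ge0.$$

*Proof.* Condition on $U_i=a$ and $U_j=a+x$, where $x>0$. The probability of any relative order of at most $r$ components is a polynomial in $(a,x)$ of degree at most $r$. So
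$$\Phi(x)=\int_0^{1-x}\mathbb E[f\mid U_i=a,\ U_j=a+x]\,da$$
is a polynomial of degree at most $r+1$, nonnegative on $[0,1]$. Expansion in Legendre polynomials and Cauchy–Schwarz give $\max\Phi^2\le(r+2)^2\int_0^1\Phi^2$. Hence $\max\Phi\le\frac M2\int_0^1\Phi$. A probability density on $[0,1]$ bounded by $M/2$ has mean at least $1/M$, so $\int_0^1(Mx-1)\Phi(x)\,dx\ge0$. ∎

### 3.2 Lifted relaxations for the 1D-FLP

**Theorem 3.2.** *For all $t\ge1$, $\varepsilon\in(0,1]$ and $\Delta\ge1$ there is $k=k(t,\varepsilon,\Delta)$ such that every instance of the 1D-FLP with width ratio at most $\Delta$ satisfies*
$$\lambda_t\le(1+\varepsilon)\,\omega_k .$$

The proof has two ingredients. The first says that an instance breaks into small parts after removing weight that is negligible compared with $\omega_k$.

**Proposition 3.3.** *For every $\delta>0$ there is $k_0$ such that, for $k\ge k_0$, every normalized instance of the 1D-FLP has a $k$-partition of cut weight at most $\delta\,\omega_k$.*

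*Proof.* See Appendix A. ∎

Partitions of this kind are studied under the name of hyperfiniteness; see [13] for criteria in terms of separators, and [8] for the connection between separation and layout costs in graphs of bounded degree. In Proposition 3.3 the weights and degrees are arbitrary, and only sets of bounded size are constrained.

The second ingredient says that a fixed level can be made to pay only a constant for each long connection, while short connections are almost undisturbed.

**Proposition 3.4.** *For $t\ge1$, $\varepsilon\in(0,1]$ and $\Delta\ge1$ there is $D=O_t((\Delta/\varepsilon)^3)$ with the following property. Take a normalized instance of the 1D-FLP or FLP with width ratio at most $\Delta$, whose floor has sides at least $D$. If $\hat d_{ij}$ are the distances in any layout, then*
$$\lambda_t\le\sum_{ij\in P(V)} p_{ij}\min\{(1+\varepsilon)\hat d_{ij},\,D\}.$$

*Proof.* See Appendix B. ∎

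*Proof of Theorem 3.2.* Normalize the instance. Take $D$ from Proposition 3.4 with accuracy $\varepsilon/2$. Take $k\ge D$ large enough for Proposition 3.3 with $\delta=\varepsilon/(2D)$. If $N\le k$, then $\omega_k=\gamma^*\ge\lambda_t$.

Otherwise $L\ge N\ge D$. Let $C_1,\dots,C_n$ be the partition from Proposition 3.3. The parts are disjoint, so $\sum_a\gamma(C_a,p)\le\omega_k$. Put optimal layouts of the parts side by side and apply Proposition 3.4:
$$\lambda_t\le(1+\varepsilon/2)\sum_a\gamma(C_a,p)+D\delta\,\omega_k\le(1+\varepsilon)\,\omega_k.\qquad∎$$

### 3.3 Lifted relaxations for the FLP

With reweighting, the comparison holds in both dimensions and $k$ is polynomial in $\Delta/\varepsilon$.

**Theorem 3.5.** *For all $t\ge1$, $\varepsilon\in(0,1]$ and $\Delta\ge1$ there is $k=O_t((\Delta/\varepsilon)^{13})$ such that every instance of the FLP or 1D-FLP with width ratio at most $\Delta$ satisfies $\lambda_t\le(1+\varepsilon)\,\bar\omega_k$.*

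Here the partition comes from standard tools, namely spreading metrics [5] and the random partition of [4] as analyzed in [6].

**Proposition 3.6.** *Let $\rho\ge1$ be an integer and $k>32\rho^3$. Every normalized instance has a $k$-partition of cut weight at most $\rho^{-1}(6+2\ln\rho)\,\bar\omega_k$.*

*Proof.* Let $d$ be feasible for $\bar\omega_k$, so that $d_e\ge1$ for all pairs $e$. Consider the shortest-path metric of $d$. We claim that its balls of radius $\rho$ have at most $32\rho^2$ points.

Suppose instead that $v$ is joined to $32\rho^2$ other components by paths of length at most $\rho$. Each path has at most $\rho$ edges, so together they cover a set $C$ with $|C|\le k$. The sum $q$ of their incidence vectors satisfies $q\cdot d\le32\rho^3$. In a layout, any two centers differ by at least $1$ in some coordinate. So at most $16\rho^2$ centers, including $c_v$, are at distance less than $2\rho$ from $c_v$. The triangle inequality gives $\gamma(C,q)>16\rho^2\cdot2\rho$, a contradiction.

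Choose a radius uniformly in $[0,\rho]$ and a uniformly random order of $V$. Assign each component to the first component within that radius of it. This gives a $k$-partition. Fix $i,j$, and list the at most $64\rho^2$ components within distance $\rho$ of $\{i,j\}$ by increasing distance from this set. Suppose the $a$-th of them is the first to capture one of $i,j$ and fails to capture the other. Then the radius lies in a fixed interval of length at most $d_{ij}$, and this component precedes the $a-1$ earlier members of the list in the random order. So $i$ and $j$ are separated with probability at most
$$\frac{d_{ij}}\rho\sum_{a\le64\rho^2}\frac1a\le\frac{6+2\ln\rho}{\rho}\,d_{ij}.$$
Sum with the weights $p$, and take the infimum over $d$. ∎

*Proof of Theorem 3.5.* Repeat the proof of Theorem 3.2 with Proposition 3.6. We need $\rho^{-1}(6+2\ln\rho)\le\varepsilon/(2D)$. Since $D/\varepsilon=O_t((\Delta/\varepsilon)^4)$, some $\rho=O_t((\Delta/\varepsilon)^{13/3})$ suffices. Take $k=32\rho^3+1$, which is at least $D$. ∎

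### 3.4 Components of arbitrary width

**Theorem 3.7.** *Every instance of the 1D-FLP satisfies $\lambda_t\le66(t+1)^2\,\omega_2$ for all $t\ge1$.*

*Proof.* Let $M=8(t+1)^2$. Put $i$ in class $a\in\mathbb Z$ if $2^{a-1}<2\ell_i\le2^a$. Give the classes consecutive intervals of the floor, in increasing order of $a$, as follows.

If class $a$ has total width at most $(M+1)2^a$, pack its members side by side. Otherwise give it an interval of length $(M+1)2^a$, and put $c_i$ at distance $2^{a-1}+M2^aU_i$ from the left end, with independent uniform $U_i\in[0,1]$. The total length used is at most $L$. Let $z$ encode the order of the centers, and set $d_{ij}=\max\{|c_i-c_j|,\ell_i+\ell_j\}$.

Only members of the same random class can overlap. For such a pair,
$$c_j-c_i-\ell_i-\ell_j\ge2^a\big(M(U_j-U_i)-1\big).$$
After conditioning on the other classes, Lemma 3.1 with $r=2t$ gives (2). Finally, for any pair whose larger class is $a$,
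$$d_{ij}\le2(M+1)2^a\le8(M+1)(\ell_i+\ell_j)\le66(t+1)^2(\ell_i+\ell_j).\qquad∎$$

## 4. Tightness of the comparison

We first show that $\varepsilon$ cannot be zero, even at level two of the linear hierarchy and with $k=N-1$.

**Proposition 4.1.** *Take $N\ge3$ components of width $1$ in one dimension, and let $p$ be the indicator vector of a Hamiltonian cycle. Then $\omega_{N-1}=\bar\omega_{N-1}=N<\mathrm{SA}_2$.*

*Proof.* A proper subset induces disjoint paths, which can be laid out with every edge of length $1$. This gives the equalities.

Suppose a functional feasible for the linear program $\mathrm{SA}_2$ has value $N$. Then $\mathcal E[d_{ij}]=1$ on every edge $ij$. Let $v\ne i,j$ and $f=z_{iv}z_{vj}$. Multiplying (1a) and (1b) by $f$ gives $\mathcal E[f(d_{ij}-2)]\ge0$. Also $\mathcal E[(1-f)(d_{ij}-1)]\ge0$, since $1-f$ is a sum of multipliers. Adding these gives $\mathcal E[f]=0$. The same holds with $i$ and $j$ exchanged.

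For literals $a,b$ put $\sigma(a,b)=\mathcal E[(a-b)^2]$. This satisfies the triangle inequality, because $\mathcal E$ is nonnegative on products of three literals. We have shown that $\sigma(z_{iv},z_{jv})=0$ for each edge $ij$ avoiding $v$. The cycle minus $v$ is connected, so $\sigma(z_{iv},z_{jv})=\sigma(z_{vi},z_{vj})=0$ for all $i,j\ne v$. The chain $z_{12},z_{13},z_{23},z_{21}$ now gives $\sigma(z_{12},z_{21})=0$. But $(z_{12}-z_{21})^2=1$. ∎

Next, $k$ must depend on the width ratio, and Theorem 3.7 has the right order of growth even if $\omega_2$ is replaced by $\bar\omega_k$.

**Proposition 4.2.** *There is an absolute constant $c_0>0$ such that, for all $t\ge1$ and $k\ge2$, some instance of the 1D-FLP has $\mathrm{Las}_t\ge c_0t^2\,\bar\omega_k>0$.*

*Proof.* See Appendix C. ∎

Together with Theorem 3.7, this shows that the supremum of $\mathrm{Las}_t/\omega_k$ over all instances of the 1D-FLP is $\Theta(t^2)$, uniformly in $k$.

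The last example uses the usual conditioning argument. Let $\binom{|C|}2\le t$, and let $\mathcal E$ be feasible for $\mathrm{SA}_t$. The products $f$ that select one binary variable for each pair in $C$ sum to $1$. If $\mathcal E[f]>0$, the point $\mathcal E[f\,\cdot\,]/\mathcal E[f]$ restricts to a feasible solution on $C$. If $\mathcal E[f]=0$, then $\mathcal E[fc_i]=0$ and $\mathcal E[fd_{ij}]\ge0$. Therefore
$$\mathrm{SA}_t\ge\bar\omega_k\quad\text{whenever }t\ge\tbinom k2. \tag{3}$$

**Proposition 4.3.** *For every $A>0$ there is $t$ such that, for every $k\ge2$, some instance of the FLP with unit squares has $\mathrm{SA}_t>A\,\omega_k$.*

*Proof.* Given $\delta>0$, choose $k'$ so that Proposition 3.6 yields cut weight at most $\delta\bar\omega_{k'}$, and let $t=\binom{k'}2$. Let $p$ be the indicator vector of a cubic graph $(V,E)$ of girth greater than $\max\{k,k'\}$. A $k'$-partition leaves only a forest uncut, so it cuts at least $|E|/3$ edges. By (3), $\mathrm{SA}_t\ge|E|/(3\delta)$.

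Every $n$-vertex tree of maximum degree $3$ embeds in a grid of area $O(n)$, with vertices at distinct grid points and edges as edge-disjoint paths [12, 18]. Its total edge length is then $O(n)$. Every set of at most $k$ components induces a forest. So the vector with all entries equal to a sufficiently large absolute constant is feasible for $\omega_k$, and $\omega_k=O(|E|)$. Take $\delta$ small. ∎

## Appendix A. Proof of Proposition 3.3

For a nonnegative vector $w$ on pairs, write $w(C)=\sum_{e\in P(C)}w_e$ and $w_v=\sum_uw_{uv}$. Let $\mathrm{la}_p(C)$ be the minimum of $\sum_{uv\in P(C)}p_{uv}|\pi(u)-\pi(v)|$ over bijections $\pi:C\to\{1,\dots,|C|\}$. For $k\ge2$, call $(p,w)$ *$k$-admissible* if
$$w(C)\ge\mathrm{la}_p(C)\quad\text{whenever }|C|\le k.$$
This implies $w\ge p$, and it is preserved by decreasing $p$ or deleting vertices. In a normalized instance $\gamma(C,p)\ge\mathrm{la}_p(C)$. So an optimal $d$ for $\omega_k$ gives a $k$-admissible pair with $w_e=p_ed_e$ and $w(V)=\omega_k$.

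We first treat unweighted graphs $G$, identified with their indicator vectors. Let $e(C)$ be the number of edges inside $C$. Any $b$ edges at one vertex have total length at least $b^2/4$ in any ordering. Summing over vertices and using Cauchy–Schwarz gives
$$\mathrm{la}_G(C)\ge\frac{e(C)^2}{2|C|}. \tag{4}$$

**Lemma A.1.** *Let $K\ge1$ be an integer and $k=(64K)^{19}$. If $(G,w)$ is $k$-admissible, then at most $w(V)/K$ edges meet a vertex of degree at least $k$.*

*Proof.* Suppose there are $n$ such edges and $w(V)<Kn$. Orient each toward an endpoint with the larger value of $w_v$. Every head then has $w_v\ge k$. Discard the arcs $e$ with $w_e>4K$. Next, for each $v$, discard all arcs into $v$ if fewer than $w_v/(8K)$ of them remain. Each step loses at most $n/4$ arcs. For a remaining head $v$, let $N_v$ be its set of in-neighbors, so that $|N_v|\ge w_v/(8K)\ge k/(8K)$.

Let $H$ be the graph of pairs with $w_e\ge1/4$. It has at most $4Kn$ edges. Put $b=32K$. If $b$ vertices of $N_v$ were independent in $H$, then together with $v$ they would form a set $C$ with
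$$w(C)<4Kb+b^2/8=b^2/4\le\mathrm{la}_G(C),$$
which is impossible.

Call a remaining arc $uv$ *good* if $u$ has at least $|N_v|/(4b)$ $H$-neighbors in $N_v$. Greedy selection of an independent set shows that at most $b\,(|N_v|/(4b)+1)\le|N_v|/2$ arcs into $v$ are not good. So there are at least $n/4$ good arcs. Put $B=32Kb=2^{10}K^2$. For a good arc $uv$, the vertex $u$ has at least $w_v/B$ $H$-neighbors in $N_v$, and hence
$$w_u\le w_v\le4Bw_u. \tag{5}$$

For each of the at most $8Kn$ ordered pairs $(u,u')$ with $uu'\in H$, let $\mu(u,u')$ be the sum of $1/w_v$ over all $v$ such that $uv$ is good and $u'\in N_v$. Then $\sum\mu\ge n/(4B)$. By Cauchy–Schwarz, $\sum\mu^2\ge n/(128KB^2)$. Expanding the squares and averaging over the good arcs, we find a good arc $uv$ with
$$\sum_{v':\,uv'\text{ good}}\ \frac{|N_v\cap N_{v'}|}{w_vw_{v'}}\ge\frac1{128KB^2}.$$
Let $U=N_v\cup\{v':uv'\text{ good}\}$. By (5), each $v'$ in the sum has $w_{v'}\ge w_v/(4B)$. The numerators count distinct edges inside $U$, so $e(U)\ge w_v^2/(512KB^3)$. Also $|U|\le w_v+w_u\le2w_v$, and every $x\in U$ has $w_x\le4Bw_v$. Thus $w(U)\le4Bw_v^2$. With $\beta=2^{11}KB^4=2^{51}K^9$, we obtain
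$$w(U)\le\beta\,e(U),\qquad|U|^2\le\beta\,e(U).$$

Let $a=2\beta^2+2$. Then $a\le k/(8K)\le|U|$. A uniformly random $a$-subset $C$ of $U$ contains a given pair with probability $\vartheta\ge a(a-1)/|U|^2$. By admissibility, (4) and convexity,
$$\vartheta\beta\,e(U)\ge\mathbb E\,w(C)\ge\frac{\vartheta^2e(U)^2}{2a}.$$
Hence $\beta\ge\vartheta e(U)/(2a)\ge(a-1)/(2\beta)>\beta$, a contradiction. ∎

**Lemma A.2.** *For every integer $g\ge1$ and every $\delta>0$ there is $k$ with the following property. If $G$ has maximum degree at most $g$ and $(G,w)$ is $k$-admissible, then some $k$-partition cuts at most $\delta\,w(V)$ edges.*

*Proof.* Let $\kappa=1+\delta/(2g)$. Choose an integer $\rho\geq1$ with
$$\frac{\rho\log_2\kappa-1}{8(\log_2\rho+5)}>\frac g\delta, \tag{6}$$
and let $k=(g+1)^\rho$. It suffices to find a nonempty set $S$ with $|S|\le k$ that is left by at most $\frac\delta2\sum_{v\in S}w_v$ edges. This number is at most $\delta\,(w(V)-w(V\setminus S))$, so we can make $S$ a part and use induction on $|V|$.

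Suppose there is no such set. Singletons show that $1\le w_v<2g/\delta$ for all $v$. So every nonempty $S$ with $|S|\le k$ is left by more than $\delta|S|/2$ edges. It follows that a ball $C$ of radius $\rho$ has size $n$ with $\kappa^\rho\le n\le k$. Moreover $w(C)\le gn/\delta$, and $G[C]$ has diameter at most $2\rho$.

Fix an ordering of $C$, and let $|e|$ be the length of an edge in it. Let $m$ be a power of two with $1\le m\le n/2$. For each $u\in C$, follow a shortest path in $G[C]$ toward a vertex at least $m$ positions away. Stop on first being at least $m$ positions from $u$. The values $\min\{|e|,m\}$ along this path sum to at least $m$. Edges shorter than $m/(4\rho)$ contribute at most $m/2$. Every edge of the path has an endpoint fewer than $m$ positions from $u$, so an edge is used for fewer than $4m$ choices of $u$. Consequently
$$\sum_{e:\ |e|\ge m/(4\rho)}\min\{|e|,m\}\ge n/8 .$$
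Sum over the at least $\log_2n-1$ values of $m$. An edge contributes at most $2|e|$ in total for $m\le|e|$. It contributes $|e|$ for at most $\log_2\rho+3$ further values. By (6), $\mathrm{la}_G(C)>gn/\delta\ge w(C)$, a contradiction. ∎

*Proof of Proposition 3.3.* Assume $\delta\le1$, and let $(p,w)$ be $k$-admissible, with $k$ large in terms of $\delta$. Regard the pairs of positive weight as edges. We delete edges in four steps, each of total weight at most $\delta w(V)/4$.

*Step 1.* Choose $K$ so that $k_1=(64K)^{19}$ satisfies $4(5\log_2k_1+3)/K\le\delta/4$. For $\tau\in2^{\mathbb Z}$, let $G_\tau$ consist of the edges with $\tau\le p_e<2\tau$. For every pair $e$, put
$$w_e^\tau=2\min\{w_e/\tau,\,k_1^3\}\ \text{ if }w_e\ge\tau/k_1^2,\qquad w_e^\tau=0\ \text{ otherwise}.$$
Then $(G_\tau,w^\tau)$ is $k_1$-admissible. Indeed, let $|C|\le k_1$, and suppose $C$ contains an edge of $G_\tau$. Then $1\le\mathrm{la}_{G_\tau}(C)\le\min\{k_1^3,w(C)/\tau\}$. Either some entry in $C$ is capped, in which case $w^\tau(C)\ge2k_1^3$, or $w^\tau(C)\ge2w(C)/\tau-1$. Both quantities are at least $\mathrm{la}_{G_\tau}(C)$.

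Splitting the sum at $\tau=w_e/k_1^3$ gives $\sum_\tau\tau w_e^\tau\le2(5\log_2k_1+3)w_e$. From each $G_\tau$, delete the edges meeting a vertex of $G_\tau$-degree at least $k_1$. By Lemma A.1, their weight is at most $\sum_\tau2\tau w^\tau(V)/K\le\delta w(V)/4$.

*Step 2.* Let $g=\lceil32k_1/\delta\rceil$. Delete each remaining edge $e$ that has an endpoint $v$ with $p_e<w_v/g$. Fewer than $k_1$ edges of each $G_\tau$ remain at $v$, so the weight deleted on account of $v$ is at most $4k_1w_v/g$. The total is at most $\delta w(V)/4$. The surviving edges satisfy
$$\max\{w_u,w_v\}/g\le p_{uv}\le\min\{w_u,w_v\}. \tag{7}$$
Since $\sum_up_{uv}\le w_v$, they form a graph of maximum degree at most $g$.

*Step 3.* Make the vertices with $w_v=0$ singleton parts. Give every other vertex the level $\lfloor\log_gw_v\rfloor$. By (7), the levels of adjacent vertices differ by at most one. Group the levels into runs of $J=\lceil4/\delta\rceil$ consecutive integers. For one of the $J$ possible offsets, the edges between groups weigh at most $p(V)/J\le\delta w(V)/4$. Delete them.

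*Step 4.* Let $V'$ be the vertices of one group, and let $G'$ be the surviving graph on $V'$. For some $b>0$, we have $b\le w_v<bg^J$ on $V'$. By (7), the edges of $G'$ have weights in $[b/g,\,bg^J]$. So $(G',gw/b)$ is $k$-admissible on $V'$. Apply Lemma A.2 with accuracy $\delta/(4g^{J+1})$. It gives a $k$-partition of $V'$ that cuts edges of $G'$ of weight at most $\delta w(V')/4$. Delete these edges for every group.

The resulting $k$-partition of $V$ cuts only deleted edges. All requirements on $k$ depend only on $\delta$. ∎

## Appendix B. Proof of Proposition 3.4

We cut the layout into tiles, fold the tiles onto one another, and shift each at random. Components from different tiles may now overlap, but a given pair does so rarely. We compensate by using, with small probability, a second placement that has slack in (2). The difficulty is that a multiplier may be much larger on the overlaps than it is on average. The following lemma limits this effect to a polylogarithmic factor.

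For $g:V\to\mathbb Z$ and a function $f$ of linear orders, let $\bar f(g)$ be the expectation of $f$ when $V$ is sorted by $g$, with ties broken uniformly at random.

**Lemma B.1.** *For every $r\ge1$ there is $K_0$ with the following property. Let $m\ge3$ and $1\le R\le m$ be integers, let $x:V\to\{0,\dots,m\}$, and let $V$ be partitioned into blocks. Give the blocks $\beta$ independent uniform shifts $\sigma_\beta\in\{0,\dots,R\}$, and put $\xi_u=x_u+\sigma_\beta$ for $u\in\beta$. Then there is a random coloring $\chi:V\to\{0,\dots,r\}$ such that, for every nonnegative $r$-local $f$ and every block $\beta$,*
$$\mathbb E\,\max_{\sigma_\beta}\bar f(\xi)\le K_0(\ln m)^r\;\mathbb E\,\bar f(\chi).$$
*The maximum is taken with the other shifts fixed.*

*Proof.* Implicit constants depend only on $r$.

*Step 1: expansion.* For a tuple $\mathbf u=(u_1,\dots,u_a)$ of distinct components, let $F(\mathbf u)=\bar f(g)$, where $g(u_b)=b$ and $g=0$ elsewhere. Write $\mathbf u_J$ for the subtuple indexed by $J$, and put
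$$\partial F(\mathbf u)=\sum_{J\subseteq\{1,\dots,a\}}(-1)^{a-|J|}F(\mathbf u_J).$$
If $a>r$, each summand of $f$ ignores some $u_b$. Its terms cancel in pairs, so $\partial F(\mathbf u)=0$. For any order $\pi$, Möbius inversion expresses $f(\pi)$ as the sum of $\partial F(\mathbf u)$ over the tuples that are increasing in $\pi$, including the empty tuple. Therefore
$$\bar f(\xi)=\sum_{a=0}^r\ \sum_{\mathbf u=(u_1,\dots,u_a)}\partial F(\mathbf u)\,\Gamma_a(\xi_{u_1},\dots,\xi_{u_a}), \tag{8}$$
where $\Gamma_a$ is the probability that $a$ components with the given values are sorted in the listed order.

For functions $\psi_1,\dots,\psi_a:V\to\mathbb C$, define the multilinear form
$$T(\psi)=\sum_{\mathbf u=(u_1,\dots,u_a)}\partial F(\mathbf u)\prod_{b=1}^a\psi_b(u_b).$$

*Step 2: colorings control $T$.* We claim that if $a\le r$ and all $|\psi_b|\le1$, then there is a random coloring $\chi_\psi$, not depending on $f$, with
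$$|T(\psi)|\le O(1)\,\mathbb E\,\bar f(\chi_\psi). \tag{9}$$
For $a=0$, take the zero coloring. Otherwise split each $\psi_b$ into the positive and negative parts of its real and imaginary parts. By multilinearity, and by mixing the $4^a$ resulting colorings uniformly, we may assume $0\le\psi_b\le1$.

Given $\tau\in[0,1]^a$, color the components independently. Give $u$ color $b\in\{1,\dots,a\}$ with probability $\tau_b\psi_b(u)/a$, and color $0$ otherwise. The expectation $\Phi(\tau)$ of $\bar f$ is nonnegative on $[0,1]^a$. By locality, it is a polynomial of degree at most $r$.

In terms of point masses $\delta_b$, the color of $u$ has law $\delta_0+\frac1a\sum_b\tau_b\psi_b(u)(\delta_b-\delta_0)$. Expanding the product of these laws shows that the coefficient of $\tau_1\cdots\tau_a$ in $\Phi$ is $a^{-a}T(\psi)$. All norms on the space of polynomials of degree at most $r$ in $a$ variables are equivalent. So this coefficient has modulus at most $O(1)\int_{[0,1]^a}|\Phi|=O(1)\int_{[0,1]^a}\Phi$. Choosing $\tau$ uniformly proves (9).

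*Step 3: Fourier expansion.* The values $\xi_u$ lie in $\{0,\dots,2m\}$. Let $Q=4m+1$. The function $\Gamma_a$ vanishes unless its arguments are nondecreasing, and then depends only on which consecutive arguments are equal. For $a\ge1$, it is therefore a combination of $2^{a-1}$ products, with coefficients in $[0,1]$. Each factor is the indicator that a difference of consecutive arguments lies in $\{0\}$, or in $\{1,\dots,2m\}$, modulo $Q$.

For $0<|\theta|\le2m$, the Fourier coefficient of an interval in $\mathbb Z_Q$ at $\theta$ has modulus at most $1/(2|\theta|)$. So each factor has Fourier $\ell_1$-norm $O(\ln m)$. This norm is submultiplicative. Substituting in (8), we get
$$\bar f(\xi)=\sum_{a=0}^r\sum_{\theta\in\mathbb Z_Q^a}\kappa_\theta\,T(\psi^{\theta,\sigma}),\qquad\psi_b^{\theta,\sigma}(u)=e^{2\pi\mathrm i\,\theta_b\xi_u/Q}, \tag{10}$$
where the $\kappa_\theta$ depend on neither $f$ nor $\sigma$, and $\sum_{a,\theta}|\kappa_\theta|=O((\ln m)^r)$.

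*Step 4: removing the maximum.* Fix $\theta$ and all shifts except $\sigma_\beta=s$. Then $T(\psi^{\theta,\sigma})$ is an exponential sum $Z(s)=\sum_{l=1}^nA_l\zeta_l^s$ with $|\zeta_l|=1$ and $n=2^a$, since its frequencies are subset sums of $\theta$. We use the following simple inequality of Turán type (cf. [17]):
$$\max_{0\le s\le R}|Z(s)|\le\frac{4n2^n}{R+1}\sum_{s=0}^R|Z(s)|. \tag{11}$$
It is trivial if $R<2n$. Otherwise, let $S_q$ denote translation by an integer $q$. The operator $\prod_l(S_q-\zeta_l^q)$ annihilates $Z$, so
$$|Z(s)|\le\sum_{j=1}^n\binom nj|Z(s+jq)|.$$
Average this over $|q|=1,\dots,\lfloor R/(2n)\rfloor$, with the sign of $q$ pointing from $s$ toward the farther end of $[0,R]$. Since $\lfloor R/(2n)\rfloor\ge(R+1)/(4n)$, we obtain (11).

Combining (10), (11) and (9) gives
$$\mathbb E\max_{\sigma_\beta}\bar f(\xi)\le O(1)\sum_{a,\theta}|\kappa_\theta|\;\mathbb E\,|T(\psi^{\theta,\sigma})|\le O(1)\sum_{a,\theta}|\kappa_\theta|\;\mathbb E\,\bar f(\chi_{\psi^{\theta,\sigma}}).$$
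To draw $\chi$, choose $(a,\theta)$ with probability proportional to $|\kappa_\theta|$, choose $\sigma$ uniformly, and then draw $\chi_{\psi^{\theta,\sigma}}$. This law depends on neither $f$ nor $\beta$. ∎

*Proof of Proposition 3.4.* We treat the FLP. For the 1D-FLP, omit the second coordinate. The shapes of the given layout are kept throughout.

*Parameters.* Let $h=\lceil8/\varepsilon\rceil$ and $W=\lceil h\Delta\rceil$. Multiply all lengths by $h$, so that all widths lie in $[h,W]$. Put
$$r=2t+2,\qquad M=2(r+2)^2,\qquad K_1=2M(2r+1),\qquad\eta=\frac1{K_1W}.$$
With $K_0$ from Lemma B.1, choose an integer $R\ge K_1W$ such that $m=hR$ satisfies
$$\frac WR\,K_0(\ln m)^r\le\eta. \tag{12}$$
Since $(\ln m)^r\le(2\ln R)^r=O_t(R^{1/3})$, we can take $R=O_t(W^3)$. Set $D=3R$. The scaled floor then has sides at least $3m$.

*Folding.* Replace each center coordinate $c$ by $\lfloor(1+1/h)c\rfloor$. Coordinate differences of at least $h$ do not decrease, so we still have a layout. As $\hat d_{ij}\ge h$, the new distances satisfy
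$$d'_{ij}\le(1+1/h)\hat d_{ij}+2\le(1+3/h)\hat d_{ij}.$$
Translate the layout by a uniformly random vector in $\{0,\dots,m-1\}^2$. Tile the plane by half-open squares of side $m$ with corners in $m\mathbb Z^2$. The components whose centers lie in one tile form a block. A pair $ij$ is split between blocks with probability at most $d'_{ij}/m$.

Apply $c\mapsto\operatorname{dist}(c,2m\mathbb Z)$ to each coordinate, obtaining points $(x_u,y_u)\in\{0,\dots,m\}^2$. This map increases no coordinate distance, and it preserves coordinate distances within each block.

Call a pair *vertical* if it lies in one block and $|x_i-x_j|<\ell_i^x+\ell_j^x$. Such a pair is separated in direction $y$, and we set its binary variables accordingly. Call all other pairs *horizontal*. For these, $z^y_{ij}=z^y_{ji}=0$, and $z^x_{ij}$ will indicate that $i$ precedes $j$ in a linear order of $V$.

*Two placements.* Given the translation, take $\xi$ and $\chi$ from Lemma B.1, and set $c_u^y=y_u$.

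- **A.** With probability $1-\eta$, set $c_u^x=\xi_u$.
- **B.** With probability $\eta$, set $c_u^x=2WM(2\chi_u+U_u)$, with independent uniform $U_u\in[0,1]$. These values lie in $[0,K_1W]\subseteq[0,m]$.

In both cases, order $V$ by $c^x$ and break ties uniformly at random. Adding $W/2$ to all coordinates puts the components on the floor. Let $d_{ij}^s=|c_i^s-c_j^s|$, raised if necessary to $\ell_i^s+\ell_j^s$ in the direction selected by $z$. This is a placement, and $d_{ij}\le3m=hD$ always.

*Feasibility.* We verify (2) conditionally on the translation. It holds pointwise except for horizontal pairs in direction $x$. Fix such a pair $(i,j)$ and a multiplier $f$. Then $F=fz_{ij}^x$ is a nonnegative $r$-local function of the order. Write $g=c_j^x-c_i^x-\ell_i^x-\ell_j^x$.

In case B, condition on $\chi$. If $\chi_i\ne\chi_j$, then $c_j^x-c_i^x\ge2W$ whenever $F\ne0$. If $\chi_i=\chi_j$, condition also on the variables $U_u$ of the other colors, and apply Lemma 3.1 to the common color class. In either situation the conditional expectation of $F\,(c_j^x-c_i^x-2W)$ is nonnegative. As $\ell_i^x+\ell_j^x\le W$, we get
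$$\mathbb E_B[Fg]\ge W\,\mathbb E_B[F].$$

In case A, $Fg\ge0$ pointwise if $i$ and $j$ share a block. Otherwise
$$Fg\ge-W\,F\cdot\mathbf 1\{0\le\xi_j-\xi_i<W\}.$$
Let $\beta$ be the block of $i$. With the other shifts fixed, at most $W$ values of $\sigma_\beta$ make this indicator nonzero. Lemma B.1 and (12) give
$$\mathbb E_A[Fg]\ge-W\cdot\frac WR\;\mathbb E\max_{\sigma_\beta}\bar F(\xi)\ge-\eta W\,\mathbb E_B[F].$$
Thus $(1-\eta)\mathbb E_A[Fg]+\eta\,\mathbb E_B[Fg]\ge0$, which is (2).

*Cost.* In case A, $d_{ij}=d'_{ij}$ within a block, and $d_{ij}\le d'_{ij}+R$ between blocks. In case B, $d_{ij}\le d'_{ij}+K_1W$. Therefore
$$\mathbb E\,d_{ij}\le d'_{ij}\Big(1+\frac Rm\Big)+\eta K_1W\le\Big(1+\frac3h\Big)\Big(1+\frac1h\Big)\hat d_{ij}+1\le\Big(1+\frac8h\Big)\hat d_{ij}.$$
Dividing all lengths by $h$ completes the proof. ∎

## Appendix C. Proof of Proposition 4.2

For bounded $t$, an instance with two components suffices after decreasing $c_0$. So assume that $t$ is large.

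*The instance.* Take components $0,\dots,n$ of width $1$, where $n$ is chosen below in terms of $t$. Join each two of them by a path with $k$ new internal components, each of width $\zeta=1/(k(k+1))$. Let $p$ be the indicator vector of the path edges.

In a set of at most $k$ components, each connected piece contains at most one unit component. Lay the pieces out one after another, each beginning with its unit component if it has one. An edge then has length at most $\frac12+k\zeta$ if it meets a unit component, and at most $k\zeta$ otherwise. These values, with $d_e=L$ on the other pairs, are feasible for $\bar\omega_k$. Hence
$$0<\bar\omega_k\le2\tbinom{n+1}2. \tag{13}$$

Let $\mathcal E$ be feasible for $\mathrm{Las}_t$, and put $\mu_{ij}=\mathcal E[(z_{ij}-z_{ji})(c_j-c_i)]$. By (1a), $\mu_{ij}\le\mathcal E[d_{ij}]$. Conditioning on triples as in Section 4 shows that $\mu$ satisfies the triangle inequality. So
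$$\mathcal E[p\cdot d]\ge\sum_{0\le i<j\le n}\mu_{ij}. \tag{14}$$
From now on, all indices refer to unit components.

*Identities on linear orders.* We claim that if $q(z)$ has degree at most $t-1$ and vanishes on all linear orders, then $\mathcal E[q]=\mathcal E[qc_v]=0$ for every $v$.

Let $f$ be a product of at most $t$ literals that contains $z_{ij}z_{jl}z_{li}$. Multiplying the three corresponding constraints (1b) by $f$ and adding gives $\mathcal E[f]=0$. Then (1c) gives $\mathcal E[fc_v]=0$. For $i<j<l$,
$$z_{ij}z_{jl}z_{li}+z_{ji}z_{lj}z_{il}=z_{il}+z_{ij}z_{jl}-z_{ij}z_{il}-z_{il}z_{jl}.$$
Write $q$ in the variables $z_{ij}$ with $i<j$. In any monomial we may replace $z_{il}z_{jl}$ by $z_{il}+z_{ij}z_{jl}-z_{ij}z_{il}$. This preserves $\mathcal E[q]$, $\mathcal E[qc_v]$ and the values on orders, and it does not raise the degree. The process terminates, since the sum of the second indices in a monomial decreases. The terminal monomials have distinct second indices. There are $(n+1)!$ of them, and they span the functions on the $(n+1)!$ orders, so they are independent. (This is the basis of Varchenko and Gelfand [19].) Thus $q$ reduces to zero, proving the claim.

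*The multiplier.* Let $b=\lfloor(t-4)/2\rfloor$. Gauss–Legendre quadrature on $[0,1]$ with $b+1$ nodes is exact in degree $2b+1$, and its smallest node $\kappa>0$ is $O(b^{-2})$ [16]. Let $\phi$ be the square of a polynomial of degree $b$ that vanishes at the other nodes, scaled so that $\int_0^1\phi=1$. Then $\int_0^1x\phi(x)\,dx=\kappa$. Put
$$a_j=\frac1n\sum_{v\ne j}z_{vj},\qquad F(a,a')=\phi(a'-a)\,a\,(1-a').$$
Both $a_j$ and $1-a_j$ are nonnegative combinations of literals. So $z_{ij}F(a_i,a_j)$ is a sum of squares of polynomials of degree at most $b+3\le t$, and (1b) gives
$$\mathcal E\Big[\sum_{i\ne j}z_{ij}F(a_i,a_j)(c_j-c_i-1)\Big]\ge0. \tag{15}$$

On a linear order, the $a_j$ take the values $0,1/n,\dots,1$. By the formulas for sums of powers, the expression in (15) then equals
$$n\sum_jh_n(a_j)\,c_j-n^2I_n,$$
where $I_n$ is a number, $h_n$ is a polynomial of degree at most $2b+3$, and $\sum_jh_n(a_j)=0$. As $n\to\infty$,
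$$I_n\to\frac16\int_0^1\phi(x)(1-x)^3\,dx\ge\frac{1-3\kappa}6,$$
and $h_n$ converges coefficientwise to
$$h(a)=\int_0^aF(a',a)\,da'-\int_a^1F(a,a')\,da'.$$
For $a\in[0,1]$,
$$h(a)=\int_0^1\phi(x)\big[(a-x)_+(1-a)-a(1-a-x)_+\big]\,dx.$$
Both products in the bracket lie between $a(1-a)-x$ and $a(1-a)$, so $|h(a)|\le\kappa$. Since $t$ is large, we can fix $n$ with $I_n\ge1/8$ and $|h_n|\le2\kappa$ on $[0,1]$. All degrees in $z$ are at most $2b+3\le t-1$. The claim and (15) therefore give, for each $v$,
$$\sum_{j\ne v}\mathcal E\big[h_n(a_j)(c_j-c_v)\big]\ge n/8. \tag{16}$$

By the Markov–Lukács theorem [16], a polynomial of degree at most $2b+4$ that is nonnegative on $[0,1]$ equals $\sigma_0(a)+a(1-a)\sigma_1(a)$. Here $\sigma_0$ and $\sigma_1$ are sums of squares, of degrees at most $2b+4$ and $2b+2$. Hence $z_{vj}(2\kappa-h_n(a_j))$ and $z_{jv}(2\kappa+h_n(a_j))$ are sums of squares of polynomials of degree at most $b+4\le t$. Multiplying (1b) by them gives
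$$\mathcal E\big[z_{vj}(2\kappa-h_n(a_j))(c_j-c_v)\big]\ge0,\qquad\mathcal E\big[z_{jv}(2\kappa+h_n(a_j))(c_v-c_j)\big]\ge0.$$
Their sum is the inequality $\mathcal E[h_n(a_j)(c_j-c_v)]\le2\kappa\,\mu_{vj}$. By (16), $\sum_{j\ne v}\mu_{vj}\ge n/(16\kappa)$ for every $v$. With (13) and (14), we conclude that
$$\mathrm{Las}_t\ge\frac1{16\kappa}\binom{n+1}2\ge\frac{\bar\omega_k}{32\kappa}=\Omega(t^2)\,\bar\omega_k.\qquad∎$$
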